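# Exact and Approximate Generalized Common Informations: Equality under a Positive Maximal Correlation Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Li, and Chen measured the common part of two sources by the least rate of a random variable that brings their conditional maximal correlation down to a level $\beta$. They obtained a single-letter expression $C_\beta$ for the approximate version of this rate and a multi-letter expression $K_\beta$ for the exact version. At $\beta=0$ the two are now known to differ for some sources. We prove that $K_\beta=C_\beta$ for all sources with finite alphabets and every $\beta\in(0,1]$. For sources on standard Borel alphabets with finite mutual information, we prove the same equality for all but countably many $\beta$. The latter proof uses a one-shot bound: for $\beta>0$, such a pair is a countable mixture of pairs with maximal correlation at most $\beta$, with mixing entropy $O((I(X;Y)+1)/\beta)$. For bivariate Gaussian and doubly symmetric binary sources, we obtain $K_\beta$ in closed form at every $\beta>0$.

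## I. Introduction

The common information of two random variables depends on what the common part is used for. Gács and Körner [2] asked how much randomness can be extracted from each of two sources separately. Wyner [3] asked how much must be shared to generate them approximately at separate terminals, and found the answer
$$C_W(X;Y)=\inf_{P_{U|XY}:\,X\to U\to Y}I(XY;U).$$
Kumar, Li, and El Gamal [4] required exact generation, which defines the exact common information.

Yu, Li, and Chen [1] connected these notions by replacing conditional independence with a bound on the conditional maximal correlation. Their approximate and exact *information-correlation functions* are
$$C_\beta=\inf_{P_{U|XY}:\,\rho_m(X;Y|U)\le\beta}I(XY;U),\tag{1}$$
$$K_\beta=\lim_{n\to\infty}\frac1n\inf_{P_{M|X^nY^n}:\,\rho_m(X^n;Y^n|M)\le\beta}H(M).\tag{2}$$
At $\beta=0$ these are Wyner's and the exact common information. For finite alphabets, the main theorems of [1] identify $C_\beta$ as the optimal rate of approximate private sources synthesis and of common information extraction under a smoothed privacy constraint. For exact synthesis and unsmoothed privacy, they give the multi-letter expression (2).

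Later work settled the endpoint $\beta=0$. Yu and Tan [5] showed that $K_0>C_0$ for the doubly symmetric binary source (DSBS) with crossover probability in $(0,\frac12)$. Yu determined $K_0$ for Gaussian sources [6] and gave a single-letter formula for it on finite alphabets [7]. The function $C_\beta$ was studied further in [8], and a relaxation by conditional mutual information in [9]. To our knowledge, no single-letter formula for $K_\beta$ with $0<\beta<1$ was known.

In this paper we show that the gap between exact and approximate generation is special to $\beta=0$.

- For finite alphabets, $K_\beta=C_\beta$ for every $\beta\in(0,1]$ (Theorem 3). If $\beta$ tends to zero subexponentially in the blocklength, the exact rate is $C_W$ (Theorem 5).
- For standard Borel alphabets with $I(X;Y)<\infty$, we have $C_\beta\le K_\beta\le\lim_{\alpha\uparrow\beta}C_\alpha$ for every $\beta\in(0,1)$ (Theorem 4).
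- For $\beta\in(0,1)$, entropy $(3I(X;Y)+14)/\beta$ suffices at blocklength one (Theorem 1). At $\beta=0$, Li and El Gamal [10] proved a bound in terms of $I(X;Y)$ for log-concave densities.
- The upper bound of [1] on $C_\beta$ for the DSBS is tight (Theorem 2).

Yu and Tan [5] trace the gap at $\beta=0$ to *type overflow*: a product distribution is supported on a product set, and so may charge pairs that are not jointly typical. We show that such pairs can be deleted when $\beta>0$. We then split the target distribution into a codebook part and a small remainder, a technique taken from [4], [5], [11].

Section II studies maximal correlation under truncation. Section III gives the one-shot bound and treats the DSBS. Section IV contains the coding theorems, and Section V concludes. The longer proofs are in the appendices.

### A. Notation and Preliminaries

Logarithms are natural and alphabets are standard Borel. We write $P=P_{XY}$, and $P^n$ for its $n$-fold product. The total mass of a finite measure $Q$ is $|Q|$, and inequalities between measures hold setwise.

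The maximal correlation $\rho_m(Q)$ is the supremum of the Pearson correlation of $f(X)$ and $g(Y)$ under $Q/|Q|$. It suffices to take $f,g$ bounded. Degenerate correlations are zero, and $\rho_m(0):=0$. The conditional version satisfies [8, Thm. 3]
$$\rho_m(X;Y|U)=\operatorname*{ess\,sup}_u\rho_m(P_{XY|U=u}).$$

**Property 1** ([8], [12]). Let $Q,Q_1,\dots,Q_n$ be joint distributions.

1. Under $Q$, we have $\|\mathbb E[g(Y)|X]-\mathbb Eg\|_2\le\rho_m(Q)\|g\|_2$ and $\mathbb E[fg]\le\mathbb Ef\,\mathbb Eg+\rho_m(Q)\|f\|_2\|g\|_2$.
2. For finite alphabets, after symbols of probability zero are removed, the two largest singular values of the matrix $Q(x,y)/\sqrt{Q_X(x)Q_Y(y)}$ are $1$ and $\rho_m(Q)$. If $\rho_m(Q)<1$, the bipartite support graph of $Q$ is connected.
3. $\rho_m(Q_1\times\dots\times Q_n)=\max_i\rho_m(Q_i)$.

## II. Maximal Correlation under Truncation

Deleting a set of small probability can raise the maximal correlation to one. This section shows how reweighting prevents that.

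### A. General Alphabets

The following auxiliary lemma is a spectral variant of expander pruning [13].

**Lemma 1** (Pruning). Let $0\le\alpha<\beta<1$ and $\eta=(\beta-\alpha)/3$. Let $Q$ be a distribution with $\rho_m(Q)\le\alpha$, and let $E$ be a measurable set. There is a measure $\tilde Q\le 1_{E^c}Q$ with $\rho_m(\tilde Q)\le\beta$ and
$$|\tilde Q|\ge1-c_{\alpha,\beta}\sqrt{Q(E)},\qquad c_{\alpha,\beta}:=\frac1{(1-\beta)\eta^{3/2}}.$$

*Proof:* Put $\tau=\sqrt{Q(E)/\eta}/(1-\beta)$, so that the required mass is $1-\tau/\eta$. If $\tau\ge\eta$, take $\tilde Q=0$. Otherwise put $\lambda=1/(1-2\eta)$, and note that $\lambda(\alpha+\eta)\le\beta$. Expectations and unlabeled norms refer to $Q$.

Let $A=\{x:Q(E|x)\le\eta\}$ and $B=\{y:Q(E|y)\le\eta\}$. By Markov's inequality, $\|1_{A^c}\|_2,\|1_{B^c}\|_2\le(1-\beta)\tau$. Starting from $a_0=b_0=1$, define
$$a_{j+1}=\min\{1_A,\lambda(\mathbb E[b_j|X]-\eta)^+\},\qquad b_{j+1}=\min\{1_B,\lambda(\mathbb E[a_j|Y]-\eta)^+\}.$$
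These sequences decrease to functions $a(x),b(y)$ that form a fixed point of the recursion. Also,
$$1-a_{j+1}\le1_{A^c}+\lambda\big(\mathbb E[1-b_j|X]-\eta\big)^+.$$
If $\|1-b_j\|_2\le\tau$, then $\mathbb E[1-b_j]\le\eta$, and Property 1 gives $\|1-a_{j+1}\|_2\le(1-\beta)\tau+\lambda\alpha\tau\le\tau$. By symmetry and induction, $\|1-a\|_2,\|1-b\|_2\le\tau$.

Set $\tilde Q=ab1_{E^c}Q$. Its mass is at least $1-2\tau-Q(E)\ge1-3\tau\ge1-\tau/\eta>0$. Its $X$-marginal satisfies
$$\frac{d\tilde Q_X}{dQ_X}=a\,\mathbb E[b1_{E^c}|X]\ge a\,(\mathbb E[b|X]-\eta)\ge\frac{a^2}\lambda,$$
and similarly for $Y$.

Let $F(x),G(y)$ be bounded. Since $a$ and $b$ vanish outside $A$ and $B$, the Cauchy–Schwarz inequality gives $|\mathbb E[1_EFaGb]|\le\eta\|Fa\|_2\|Gb\|_2$. Hence
$$\int FG\,d\tilde Q-\mathbb E[Fa]\,\mathbb E[Gb]\le(\alpha+\eta)\|Fa\|_2\|Gb\|_2\le\beta\|F\|_{L^2(\tilde Q)}\|G\|_{L^2(\tilde Q)}.$$
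Now let bounded $f,g$ have mean zero, variance one, and correlation $r$ under $\tilde Q/|\tilde Q|$. Take $F=s+f$ and $G=s+g$ with $s=-\mathbb E[fa]/\mathbb Ea$. Then $\mathbb E[Fa]=0$, so $s^2+r\le\beta(s^2+1)$. Thus $r\le\beta$. ∎

### B. Finite Alphabets

Lemma 1 needs the slack $\alpha<\beta$. For memoryless sources with finite alphabets, truncation to a typical set needs none.

**Lemma 2** (Truncation without slack). Let $0<\beta<1$ and $\epsilon>0$, and let $Q$ be a pmf on finite alphabets with $\rho_m(Q)\le\beta$. There are measures $\tilde Q_n\le Q^n$ with $|\tilde Q_n|\to1$ and $\rho_m(\tilde Q_n)\le\beta$, supported on pairs whose joint type is within total variation distance $\epsilon$ of $Q$.

The proof is in Appendix A. It reweights the typical set so that the singular functions with singular value $\beta$ are preserved exactly, while the smaller singular values stay below $\beta$.

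## III. Information-Correlation Function

### A. Definition

**Definition 1.** The one-shot exact information-correlation function is
$$G_\beta(P)=\inf\{H(M):M\text{ countably valued},\ \rho_m(X;Y|M)\le\beta\}.$$

Equivalently, $G_\beta(P)$ is the infimum of the entropy of the masses in a decomposition of $P$ into countably many measures with maximal correlation at most $\beta$. By Property 1, $G_\beta(P^n)$ is subadditive in $n$, and (2) reads $K_\beta=\lim_nG_\beta(P^n)/n$. We write $C_{\beta^-}=\lim_{\alpha\uparrow\beta}C_\alpha$.

### B. Properties

**Lemma 3.** (a) If $P=\sum_jp_jP_j$ is a countable mixture, then $G_\beta(P)\le H(p)+\sum_jp_jG_\beta(P_j)$.

(b) $G_\beta(P^n)\ge nC_\beta$ for all $n$. In particular $K_\beta\ge C_\beta$, as observed in [1].

*Proof:* For (a), decompose each $P_j$ and use the chain rule. For (b), any $M$ feasible for $P^n$ satisfies $\rho_m(X_i;Y_i|M)\le\beta$ for every $i$. Since the pairs are independent,
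$$H(M)\ge I(X^nY^n;M)\ge\sum_iI(X_iY_i;M)\ge nC_\beta.\qquad∎$$

**Theorem 1** (One-shot bound). If $I:=I(X;Y)<\infty$ and $0<\beta<1$, then
$$G_\beta(P)\le\frac{2I+3\log(I+3)+10}\beta\le\frac{3I+14}\beta.$$

The proof repeatedly removes a hypercontractive component. That hypercontractivity bounds maximal correlation goes back to Ahlswede and Gács [14]. Austin [15] and Eldan [16] gave low-complexity decompositions in the same spirit, with other requirements on the components.

*Proof:* Write $\nu=P_X\times P_Y$.

*Step 1 (One component).* Let $Q$ be a distribution with density $k\le L$ with respect to $\nu$. We find $\tilde Q\le Q$ with $\rho_m(\tilde Q)\le\beta$ and $|\tilde Q|\ge L^{-2/\beta}$. Put $p=1+\beta$ and
$$\Lambda=\sup\Big\{\int ab\,dQ:\ a,b\ge0,\ \|a\|_{L^p(P_X)}\le1,\ \|b\|_{L^p(P_Y)}\le1\Big\}\in[1,L].$$
Let $Tb(x)=\int k(x,y)b(y)\,dP_Y(y)$. A maximizing sequence has a subsequence $(a_j,b_j)$ converging weakly to a feasible pair $(a,b)$. Then $Tb_j\to Tb$ pointwise and $0\le Tb_j\le L$, so the convergence also holds in $L^{p/(p-1)}(P_X)$. Hence $(a,b)$ attains $\Lambda$.

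The equality case of Hölder's inequality gives $Tb=\Lambda a^{p-1}$, and the symmetric relation holds for $b$. Therefore $a,b\le L^{1/\beta}$, and the distribution $Q'=abQ/\Lambda$ has marginals $a^pP_X$ and $b^pP_Y$.

Let $f,g$ be bounded, with mean zero and variance one under $Q'$. For small $t$, test the supremum with $a(1+tf)$ and $b(1+tg)$. This gives
$$1+t^2\mathbb E_{Q'}[fg]\le\|1+tf\|_{L^p(Q')}\|1+tg\|_{L^p(Q')}=1+\beta t^2+o(t^2).$$
So $\rho_m(Q')\le\beta$, and we take $\tilde Q=L^{-2/\beta}abQ$.

*Step 2 (Bounded densities).* Apply Step 1 repeatedly to what remains of $Q$. If the remaining mass is $m_j>0$, the normalized remainder has density at most $L/m_j$. The next component therefore has mass
$$q_j=m_j-m_{j+1}\ge m_j(m_j/L)^{2/\beta}.$$
This forces $m_j\to0$, so the components sum to $Q$. Since $\sum_jq_j\log(1/m_j)\le\int_0^1\log(1/m)\,dm=1$, we obtain
$$G_\beta(Q)\le\sum_jq_j\log\frac1{q_j}\le\frac2\beta\log L+1+\frac2\beta.\tag{3}$$

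*Step 3 (General densities).* Let $J=\lceil\log^+(dP/d\nu)(X,Y)\rceil$. Given $J=j$, the pair $(X,Y)$ has density at most $e^j/\mathbb P(J=j)$. By (3) and Lemma 3(a),
$$G_\beta(P)\le\frac2\beta\mathbb EJ+\Big(1+\frac2\beta\Big)(H(J)+1).$$
Since $x\log(1/x)\le1/e$, we have $\mathbb EJ\le I+2$. The geometric distribution maximizes entropy for a given mean, so $H(J)\le1+\log(I+3)$. Using $1+2/\beta\le3/\beta$ completes the proof. ∎

*Remark 1.* The order $1/\beta$ of the coefficient of $I$ is optimal. For a bivariate Gaussian source with correlation $\rho\in(0,1)$ and $0\le\beta<1$, [1, Thm. 2] states that
$$C_\beta=\frac12\log^+\frac{(1+\rho)(1-\beta)}{(1-\rho)(1+\beta)}.\tag{4}$$
For $n$ independent copies with $\rho=2\beta<1$, Lemma 3(b) gives $G_\beta(P^n)\ge n\beta$. The mutual information is at most $2n\beta^2/(1-4\beta^2)$.

Theorem 1 shows that a remainder of vanishing mass costs no rate.

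**Lemma 4** (Completion). Let $I(X;Y)<\infty$ and $0<\beta<1$. Suppose that for all large $n$ there are $N_n$ measures, each with maximal correlation at most $\beta$, whose sum is at most $P^n$ and has mass $1-\delta_n\to1$. Then $K_\beta\le\limsup_n\frac1n\log N_n$.

*Proof:* If $\delta_n=0$, then $G_\beta(P^n)\le\log N_n$. Otherwise write the remainder as $\delta_n\bar P$ with $\bar P$ a distribution. By Lemma 3(a),
$$G_\beta(P^n)\le\log(N_n+1)+\delta_nG_\beta(\bar P).\tag{5}$$
Let $\imath_n=\log\frac{dP^n}{d(P_X^n\times P_Y^n)}$ and $I=I(X;Y)$. Since $\delta_n\bar P\le P^n$,
$$\delta_nI_{\bar P}(X^n;Y^n)\le\delta_nD(\bar P\|P_X^n\times P_Y^n)\le\delta_n\log\frac1{\delta_n}+\delta_nnI+\mathbb E_{P^n}|\imath_n-nI|.$$
This is $o(n)$ by the law of large numbers in $L^1$. By Theorem 1, the last term of (5) is $o(n)$ as well. ∎

The next theorem shows that the upper bound in [1, Thm. 3] is an equality. Its proof is in Appendix D. Here $H_2$ and $H_4$ are the binary and quaternary entropy functions.

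**Theorem 2** (DSBS). Consider the DSBS with crossover probability $p_0\in(0,\frac12]$. For $0\le\beta<1$ and $r=\sqrt{(1-2p_0/(1-\beta))^+}$,
$$C_\beta=\log2+H_2(p_0)-H_4\Big(\frac{1-p_0+r}2,\frac{1-p_0-r}2,\frac{p_0}2,\frac{p_0}2\Big).\tag{6}$$

## IV. Private Sources Synthesis and Common Information Extraction

### A. Problem Setup

We consider the two centralized problems of [1]. In *exact private sources synthesis*, a generator maps a countably valued variable $M$ stochastically to $(X^n,Y^n)$, whose distribution must equal $P^n$. In *strong common information extraction*, an extractor maps $(X^n,Y^n)\sim P^n$ stochastically to $M$.

**Definition 2.** In either problem, $(R,\beta)$ is achievable if some sequence of such maps satisfies
$$\limsup_{n\to\infty}\frac1nH(M)\le R\qquad\text{and}\qquad\rho_m(X^n;Y^n|M)\le\beta\ \text{ for all }n.$$
The infima of the achievable rates are denoted by $R^{(E)}_{PSS}(\beta)$ and $R^{(E)}_{CIE}(\beta)$.

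Either map amounts to a joint distribution of $(X^n,Y^n,M)$ with marginal $P^n$. Hence both rates equal $K_\beta$, as in [1, Thms. 5 and 9].

### B. Main Result

#### 1) Fixed Correlation Level

The following two theorems are proved in Appendices B and C.

**Theorem 3** (Finite alphabets). For all sources with finite alphabets and every $\beta\in(0,1]$,
$$R^{(E)}_{PSS}(\beta)=R^{(E)}_{CIE}(\beta)=K_\beta=C_\beta.$$

Thus, for $\beta>0$, the rate that [1, Thms. 4 and 8] attain with an approximation error is also attained with none.

**Theorem 4** (General alphabets). For sources on standard Borel alphabets with $I(X;Y)<\infty$, and every $\beta\in(0,1)$,
$$C_\beta\le K_\beta\le C_{\beta^-}<\infty.$$
In particular, $K_\beta=C_\beta$ at every $\beta\in(0,1)$ where $C_\beta$ is left-continuous, and hence for all but countably many $\beta$.

*Remark 2.* Theorem 3 does not follow from Theorem 4, because $C_\beta$ can jump inside $(0,1)$ even for finite alphabets. Appendix E gives an example.

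The right side of (4) is continuous in $\beta$, so Theorems 2–4 give the following.

**Corollary 1.** Let $0<\beta<1$. For the bivariate Gaussian source with correlation $\rho\in(0,1)$, $K_\beta$ equals (4). For the DSBS with $p_0\in(0,\frac12]$, $K_\beta$ equals (6).

*Remark 3.* For this Gaussian source, $K_0=C_0+\rho/(1+\rho)$ by [6]. Hence $K_\beta$ jumps by exactly $\rho/(1+\rho)$ at $\beta=0$.

#### 2) Vanishing Correlation Level

**Theorem 5.** For sources with finite alphabets, $\lim_{\beta\downarrow0}K_\beta=C_W(X;Y)$. Moreover, if $\beta_n>0$, $\beta_n\to0$, and $\log(1/\beta_n)=o(n)$, then
$$\lim_{n\to\infty}\frac1nG_{\beta_n}(P^n)=C_W(X;Y).$$

*Proof:* *Achievability:* Use the construction of Appendix C with $\alpha=0$, $\beta=\beta_n$, a finitely valued $U$ attaining $C_W$, and any $R>C_W$. By Hoeffding's inequality, $\epsilon_n$ in (15) decays exponentially, whereas $c_{0,\beta_n}=e^{o(n)}$. So (16) gives $\delta_n\to0$. Decomposing the remainder into point masses gives
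$$G_{\beta_n}(P^n)\le\log(\lceil e^{nR}\rceil+1)+n\delta_n\log(|\mathcal X||\mathcal Y|)=nR+o(n).$$

*Converse:* By Carathéodory's theorem, it suffices in (1) to take $|\mathcal U|\le|\mathcal X||\mathcal Y|+1$. Every pmf $Q$ satisfies $|Q(x,y)-Q_X(x)Q_Y(y)|\le\rho_m(Q)$. Hence, as $\beta\downarrow0$, any limit point of feasible distributions $P_{UXY}$ satisfies $X\to U\to Y$. Compactness and $C_\beta\le C_W$ give $C_\beta\to C_W$. Lemma 3(b) now gives the converse, and Theorem 3 gives the first assertion. ∎

## V. Concluding Remarks

For finite alphabets, Theorem 3 and the formula of [7] for $K_0$ together give a single-letter description of the exact information-correlation function on all of $[0,1]$. It can differ from the approximate function only at $\beta=0$.

For infinite alphabets, we have not determined $K_\beta$ at the jumps of $C_\beta$, nor treated sources with infinite mutual information. Our reweighting depends on both sources, so it does not apply to the distributed extraction problem of [1].

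## Appendix A: Proof of Lemma 2

If $\rho_m(Q)<\beta$, apply Lemma 1 to $Q^n$ with $E$ the set of atypical pairs. So assume $\rho_m(Q)=\beta$. Remove symbols of probability zero, and let $\mathcal E$ be the support of $Q$. It is a connected bipartite graph. We take $n$ large, and set $\tilde Q_n=0$ for the finitely many other $n$.

### A. The Typical Set

Let $\mathcal L$ be the set of $t\in\mathbb Z^{\mathcal E}$ with entries summing to $n$, and let $t_X,t_Y$ denote the marginals of $t$. Let $T\in\mathcal L$ be the vector of pair counts of $(X^n,Y^n)\sim Q^n$. Write $\pi$ and $\pi_X$ for the pmfs of $T$ and $T_X$. For a real vector $t$ with sum $n$, put
$$d(t)=\Big(\sum_{e\in\mathcal E}\frac{(t(e)/n-Q(e))^2}{Q(e)}\Big)^{1/2}.$$
Define $d$ on marginal vectors in the same way, using $Q_X$ or $Q_Y$.

For $s\in\mathbb R^{\mathcal X}$ with sum $n$, let $\hat s(x,y)=s(x)Q(y|x)$. The Cauchy–Schwarz inequality and Property 1 give
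$$d(t_X)\le d(t),\qquad d(\hat s)=d(s),\qquad d(\hat s_Y)\le\beta\,d(s).\tag{7}$$
Every definition and estimate for $X$ has a counterpart for $Y$, which we use without restating it.

Fix $\beta<\theta_0<\theta_1<1$. We have $D(t/n\|Q)=(\frac12+o(1))d(t)^2$ as $d(t)\to0$. Hence we can fix $\delta>0$, independent of $n$, with two properties:

- Every $t$ with $d(t)\le2\delta$ satisfies $t\ge nQ/2$ and $\|t/n-Q\|_{TV}\le\epsilon$.
- The minimum of $D(t/n\|Q)$ over pmfs with $d(t)\ge\delta$ exceeds its maximum over $d(t)\le\theta_1\delta$. (By convexity, this minimum is attained on $d(t)=\delta$.)

Let $A\subset\mathbb Z^{\mathcal X}$ and $B\subset\mathbb Z^{\mathcal Y}$ consist of the vectors with sum $n$ and $d\le\delta$. Put
$$S=\{t\in\mathcal L:t_X\in A,\ t_Y\in B,\ d(t)\le2\delta\},\qquad\pi_*=\min\{\pi(t):t\in\mathcal L,\ d(t)\le\theta_1\delta\}.$$
For some $c>0$,
$$\mathbb P(T\notin S)\le e^{-cn}\pi_*,\qquad\mathbb P(T\notin S\mid T_X=s)\le e^{-cn}\quad(s\in A).\tag{8}$$
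The first bound follows from the method of types, since $t\notin S$ implies $d(t)>\delta$. For the second, condition on $X^n$ with $T_X=s$. Then $T$ is a sum of independent indicator vectors and has mean $\hat s$. By (7), $T\in S$ whenever $(T-\hat s)/n$ has length at most $(1-\beta)\delta$ in the weighted norm defining $d$. Hoeffding's inequality gives the bound.

Below, $\lesssim$ hides a factor polynomial in $n$, depending only on $Q,\delta,\theta_0,\theta_1$. For $s\in A$, round each row of $\hat s$ to obtain $t(s)\in\mathcal L$ with $X$-marginal $s$. Every $t\in\mathcal L$ with $t_X=s$ at bounded distance from $t(s)$ satisfies
$$t\in S,\qquad d(t_Y)\le\theta_0\delta,\qquad1/\pi(t)\lesssim1/\pi_X(s).\tag{9}$$
The first two statements follow from (7). The third follows from the method of types, since the conditional divergence of $t/n$ from $Q_{Y|X}$ is $O(n^{-2})$.

### B. A Duality Estimate

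Let $V_X=\{v\in\mathbb R^{\mathcal E}:v_X=0\}$, and define $V_Y$ likewise. Put
$$\xi(t)=t-\widehat{t_X}\in V_X,\qquad\zeta(t)=t-\widehat{t_Y}\in V_Y.$$
Then $\mathbb E[\xi(T)|T_X]=0$ and $\mathbb E[\zeta(T)|T_Y]=0$, and both vectors have length $O(n)$. Let $\mathcal F$ be the linear space of functions on $S$ of the form
$$F(t)=\langle a(t_X),\xi(t)\rangle+\langle b(t_Y),\zeta(t)\rangle,\qquad a:A\to V_X,\quad b:B\to V_Y,$$
with the standard inner product. We claim that there is a sequence $\omega_n\to0$ such that
$$\big|\mathbb E[F(T)1_S(T)]\big|\le\omega_n\,\mathbb E[|F(T)|1_S(T)]\qquad\text{for all }F\in\mathcal F.\tag{10}$$
By homogeneity we may assume that the expectation on the right is $1$. Then $|F(t)|\le1/\pi(t)$ on $S$.

*Near the center.* Write $\Delta_vF(t)=F(t+v)-F(t)$. Let $u\in V_X$ and $v,v'\in V_Y$ be integer vectors. Applying $\Delta_u$ to the first term of $F$ gives $\langle a(t_X),u\rangle$. The second term is affine when $t_Y$ is fixed, so $\Delta_v\Delta_{v'}$ annihilates it. Hence, whenever the eight points involved lie in $S$,
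$$\Delta_v\Delta_{v'}\Delta_uF(t)=\langle\Delta_{v_X}\Delta_{v'_X}a(t_X),u\rangle.\tag{11}$$

Fix $x_0\in\mathcal X$ and put $e_x=1_x-1_{x_0}$. Each $e_x$ equals $v_X$ for a fixed integer vector $v\in V_Y$, namely the alternating sum of the edges on a path from $x$ to $x_0$. Also, $V_X$ is spanned by the finitely many vectors $u=1_{(x,y)}-1_{(x,y')}$ with $(x,y),(x,y')\in\mathcal E$.

Suppose $d(s)\le\theta_0\delta+O(1/n)$, and apply (11) at $t=t(s)$. All eight points have $d\le\theta_1\delta$, so
$$\|\Delta_{e_x}\Delta_{e_{x'}}a(s)\|=O(1/\pi_*)\qquad\text{for all }x,x'.$$

Choose $s_0\in A$ at bounded distance from $nQ_X$. Write $a=a_0+a_1$, where $a_0$ is the affine $V_X$-valued map that agrees with $a$ at $s_0$ and at every $s_0+e_x$. Then $a_1$ and its first differences vanish at $s_0$. Any $s\in A$ with $d(s)\le\theta_0\delta$ is reached from $s_0$ by $O(n)$ steps $\pm e_x$ that stay within bounded distance of the segment from $s_0$ to $s$. Summing the second differences twice along this path gives
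$$\|a_1(s)\|\lesssim1/\pi_*\qquad\text{if }d(s)\le\theta_0\delta.\tag{12}$$

Decompose $b=b_0+b_1$ in the same way, and correspondingly $F=F_0+F_1$. The function $F_0$ is a polynomial of degree at most two on $\mathcal L$, and $\mathbb EF_0(T)=0$. By (12), $|F_0|\le|F|+|F_1|\lesssim1/\pi_*$ where $d(t)\le\theta_0\delta$. Newton's interpolation formula expresses $F_0$ through its values at boundedly many lattice points near $nQ$, with coefficients $O(n^2)$ on the range of $T$. Hence $|F_0|\lesssim1/\pi_*$ on the whole range of $T$.

*On all of $A$.* For $s\in A$, $t=t(s)$, and $u$ in the spanning set above,
$$\langle a_1(s),u\rangle=\Delta_uF(t)-\Delta_uF_0(t)-\Delta_u\big[\langle b_1(t_Y),\zeta(t)\rangle\big].$$
Both $t$ and $t+u$ satisfy (9), so the counterpart of (12) bounds the last term. Therefore
$$\|a_1(s)\|\lesssim\frac1{\pi_X(s)}+\frac1{\pi_*}\qquad(s\in A).$$

*Summation.* Since $\mathbb E[\xi(T)|T_X]=0$, the last bound and (8) give
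$$\big|\mathbb E[\langle a_1,\xi\rangle1_S]\big|=\big|\mathbb E[\langle a_1,\xi\rangle1\{T_X\in A,\,T\notin S\}]\big|\lesssim\sum_{s\in A}\mathbb P(T\notin S|T_X=s)+\frac{\mathbb P(T\notin S)}{\pi_*}\lesssim e^{-cn}.$$
The term with $b_1$ obeys the same bound. Finally, $|\mathbb E[F_01_S]|=|\mathbb E[F_01_{S^c}]|\lesssim e^{-cn}$. This proves (10).

### C. Reweighting

By (10), the functional $F\mapsto-\mathbb E[F1_S]$ has norm at most $\omega_n$ on $\mathcal F\subset L^1(S,\pi)$. The Hahn–Banach theorem provides $h:S\to[-\omega_n,\omega_n]$ with $\mathbb E[F(1+h)1_S]=0$ for all $F\in\mathcal F$. Define
$$\tilde Q_n=\frac{1+h(T)}{1+\omega_n}\,1_S(T)\,Q^n.$$
Then $\tilde Q_n\le Q^n$, $|\tilde Q_n|\to1$, and the support condition holds.

Since $a$ and $b$ are arbitrary, $\mathbb E[\xi(T)|T_X]=0$ and $\mathbb E[\zeta(T)|T_Y]=0$ also hold under the normalized $\tilde Q_n$. This measure is invariant under permutations of the coordinates. So the conditional law of $T$ given $x^n$ depends only on $T_X$, and the conditional law of $Y_i$ given $x^n$ is the same for all $i$ with the same value $x_i$. It follows that
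$$\tilde Q_n(Y_i=y\mid x^n)=Q(y|x_i),\qquad\tilde Q_n(X_i=x\mid y^n)=Q(x|y_i).\tag{13}$$

### D. Singular Values

Let $\sigma_j(\cdot)$ be the $j$th largest singular value of the matrix in Property 1. Let $k$ be the multiplicity of $\beta$ for $Q$. The nonzero singular values for $Q^n$ are products of those for $Q$. Hence $\sigma_{nk+2}(Q^n)\le\beta'$ for some $\beta'<\beta$ independent of $n$.

Let $\mathcal A$ and $\mathcal B$ be the sets of sequences with counts in $A$ and $B$, and put $\kappa_n=2\omega_n+e^{-cn}$. By (8), the nonnegative measure $Q^n-\tilde Q_n$ has at most a fraction $\kappa_n$ of the $Q^n$-mass of each row in $\mathcal A$ and each column in $\mathcal B$. By the Cauchy–Schwarz inequality, the matrix $(Q^n-\tilde Q_n)/\sqrt{Q_X^nQ_Y^n}$, restricted to $\mathcal A\times\mathcal B$, has operator norm at most $\kappa_n$.

Passing to a submatrix does not increase singular values. Replacing the marginals of $Q^n$ by those of $\tilde Q_n$ multiplies each side by a diagonal matrix of norm at most $(1-\kappa_n)^{-1/2}$. Weyl's inequality therefore gives, for large $n$,
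$$\sigma_{nk+2}(\tilde Q_n)\le\frac{\beta'+\kappa_n}{1-\kappa_n}<\beta.\tag{14}$$

Let $(f_j,g_j)$, $1\le j\le k$, be orthonormal pairs of singular functions of $Q$ with singular value $\beta$. By (13), under the normalized $\tilde Q_n$,
$$\mathbb E[g_j(Y_i)|X^n]=\beta f_j(X_i),\qquad\mathbb E[f_j(X_i)|Y^n]=\beta g_j(Y_i).$$
The $nk$ functions $f_j(x_i)$ are linearly independent on $\mathcal A$. Indeed, suppose $\sum_i\varphi_i(x_i)=0$ on $\mathcal A$, with each $\varphi_i$ in the span of the $f_j$. Changing coordinate $i$ of a sequence with counts $s_0$ shows that $\varphi_i$ is constant. It has mean zero under $Q_X$, so it vanishes.

Thus $\tilde Q_n$ has the singular value $\beta$ with multiplicity at least $nk$, besides the singular value $1$. By (14), all its other singular values are below $\beta$. Hence $\rho_m(\tilde Q_n)=\beta$. ∎

## Appendix B: Proof of Theorem 3

### A. Achievability

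For $\beta=1$ both sides are zero, so let $0<\beta<1$. By Carathéodory's theorem, it suffices to prove $K_\beta\le I(XY;U)$ for every finitely valued $U$ feasible in (1). Assume $P_U>0$, and write $Q_u=P_{XY|U=u}$ and $Q_{u^n}=\prod_iQ_{u_i}$. Fix $\gamma>0$ and $0<\epsilon<\min_uP_U(u)/2$.

**Truncation:** Suppose the type of $u^n$ is within total variation distance $\epsilon$ of $P_U$. For each $u$, apply Lemma 2 to $Q_u$ on the coordinates $\{i:u_i=u\}$, and let $\tilde Q_{u^n}$ be the product of the resulting measures. For all other $u^n$, let $\tilde Q_{u^n}=0$. Then, with $U^n\sim P_U^n$,
$$\tilde Q_{u^n}\le Q_{u^n},\qquad\rho_m(\tilde Q_{u^n})\le\beta,\qquad\mathbb E|\tilde Q_{U^n}|\to1.$$
On the support of $\tilde Q_{u^n}$, the joint type of $(u^n,x^n,y^n)$ is within $2\epsilon$ of $P_{UXY}$ and vanishes outside the support of $P_{UXY}$. So, for $\epsilon$ small enough,
$$\tilde Q_{u^n}\le e^{n(I(XY;U)+\gamma)}P^n.$$

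**Codebook Generation:** Draw $N=\lceil e^{n(I(XY;U)+2\gamma)}\rceil$ independent codewords $u^n(m)$ from $P_U^n$. At each point of the support of $P^n$, the ratios $\tilde Q_{u^n(m)}/P^n$ are independent, lie in $[0,e^{n(I(XY;U)+\gamma)}]$, and have mean at most $1$. By the Chernoff bound, their average exceeds $1+1/n$ with probability at most $\exp(-e^{n\gamma}/(3n^2))$.

A union bound over the exponentially many points, together with Markov's inequality for the missing mass, yields codebooks for which
$$\sum_{m=1}^N\frac{\tilde Q_{u^n(m)}}{N(1+1/n)}\le P^n$$
and the mass of the left side tends to $1$. Lemma 4 gives $K_\beta\le I(XY;U)+2\gamma$. Let $\gamma\downarrow0$.

### B. Converse

This is Lemma 3(b). ∎

## Appendix C: Proof of Theorem 4

### A. Achievability

Let $0\le\alpha<\beta$. Take $U$ with $\rho_m(X;Y|U)\le\alpha$ and rates $I(XY;U)<R'<R$. Define $Q_{u^n}$ as in Appendix B. For almost every $u^n$, the density $r_{u^n}=dQ_{u^n}/dP^n$ exists and $\rho_m(Q_{u^n})\le\alpha$.

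**Codebook Generation:** Draw $N=\lceil e^{nR}\rceil$ independent codewords from $P_U^n$, and put $\bar r=\frac1N\sum_mr_{u^n(m)}$. We use the standard soft-covering estimate [3], [17]. Split each density according to whether it exceeds $e^{nR'}$. Bounding the small parts by their variance and the large parts by their mean gives
$$\mathbb E\|\bar r-1\|_{L^1(P^n)}\le\epsilon_n:=e^{-n(R-R')/2}+2P_{UXY}^n\big(r_{U^n}(X^n,Y^n)>e^{nR'}\big).\tag{15}$$
By the law of large numbers, $\epsilon_n\to0$. Take $n$ with $\epsilon_n\le1$. Fix a codebook with $\|\bar r-1\|_1\le\epsilon_n$ whose codewords all satisfy $\rho_m(Q_{u^n(m)})\le\alpha$.

**Truncation:** Let $E=\{\bar r>1+\sqrt{\epsilon_n}\}$. On $E$ we have $\bar r\le(1+\epsilon_n^{-1/2})(\bar r-1)$, so
$$\frac1N\sum_mQ_{u^n(m)}(E)=\int_E\bar r\,dP^n\le2\sqrt{\epsilon_n}.$$
Lemma 1 gives measures $\tilde Q_m\le1_{E^c}Q_{u^n(m)}$ with $\rho_m(\tilde Q_m)\le\beta$. The measures $\tilde Q_m/(N(1+\sqrt{\epsilon_n}))$ sum to at most $P^n$. By Jensen's inequality, the missing mass satisfies
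$$\delta_n\le\sqrt{\epsilon_n}+\sqrt2\,c_{\alpha,\beta}\,\epsilon_n^{1/4}.\tag{16}$$
Lemma 4 gives $K_\beta\le R$. Taking infima over $R$, $U$, and $\alpha$ gives $K_\beta\le C_{\beta^-}$. This is finite, since $C_{\beta^-}\le C_{\beta/2}\le G_{\beta/2}(P)<\infty$ by Theorem 1.

### B. Converse

Lemma 3(b) gives $K_\beta\ge C_\beta$. The last assertion holds because a monotone function has at most countably many discontinuities. ∎

## Appendix D: Proof of Theorem 2

Use the alphabet $\{\pm1\}$ and put $\mu=1/(1-\beta)\ge1$. For $d\in[0,1]$, let $r(d)=\sqrt{(1-2\mu d)^+}$ and
$$\Phi(d)=H_4\Big(\frac{1-d+r(d)}2,\frac{1-d-r(d)}2,\frac d2,\frac d2\Big).$$
We must show that the largest feasible value of $H(XY|U)$ is $\Phi(p_0)$.

### A. Achievability

As in [1], mix with equal weights the two pmfs with off-diagonal entries $p_0/2$ and diagonal entries $(1-p_0\pm r(p_0))/2$, taken in either order. Each has entropy $\Phi(p_0)$ and maximal correlation $1-2p_0/(1-r(p_0)^2)=\min\{\beta,1-2p_0\}$.

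### B. Converse

Let $\rho_m(Q)\le\beta$. Under $Q$, put $d=Q(X\ne Y)$, $z=(\mathbb EX+\mathbb EY)/2$, and $\Delta=\mathbb EX-\mathbb EY$. Since $2\operatorname{cov}(X,Y)\le\beta(\operatorname{var}X+\operatorname{var}Y)$,
$$4d=\mathbb E(X-Y)^2\ge\Delta^2+(1-\beta)(2-2z^2-\Delta^2/2)\ge2(1-\beta)(1-z^2).$$
So $|z|\ge r(d)$. Now $z=Q(1,1)-Q(-1,-1)$. Equalizing the off-diagonal entries and decreasing $|z|$ can only increase the entropy. Hence $H(Q)\le\Phi(d)$, and by Jensen's inequality it remains to show that $\Phi$ is concave.

For $0<d<1/(2\mu)$, write $x=1-d$, $r=r(d)$, and $w=\sqrt{x^2-r^2}=\sqrt{d(d+2\mu-2)}$. Using $r'=-\mu/r$, we find
$$-\Phi''(d)=\frac1d+\frac{x-2\mu+x\mu^2/r^2}{w^2}-\frac{\mu^2}{r^3}\operatorname{artanh}\frac rx.$$
The inequality $t\le\sinh t$ gives $\operatorname{artanh}(r/x)\le r/w$. Hence
$$-w^2\Phi''(d)\ge-1+\frac{\mu^2(x-w)}{r^2}=-1+\frac{\mu^2}{x+w}\ge0,$$
because $w\le d+\mu-1$ implies $x+w\le\mu\le\mu^2$.

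Finally, $\Phi$ is continuous and satisfies $\Phi\le\log2+H_2$, with equality for $d\ge1/(2\mu)$. So $\Phi$ is concave on that range too, and its left derivative at $1/(2\mu)$ is at least its right derivative. Thus $\Phi$ is concave on $[0,1]$. ∎

## Appendix E: A Jump of $C_\beta$

Let $P$ be uniform on the 21 incident point–line pairs $(x,y)$ of the Fano plane, and let $\beta=\sqrt2/3$. Every $f$ with mean zero is a singular function with singular value $\beta$ and partner $g(y)=2^{-1/2}\sum_{x\in y}f(x)$. Hence $\rho_m(P)=\beta$ and $C_\beta=0$. We show that $C_{\beta^-}>0$.

Let $Q=(1+h)P$ with $\mathbb Eh=0$, where expectations refer to $P$. For $\|f\|_2=1$, the correlation of $f$ and $g$ under $Q$ is $\beta+B_h(f)+O(\|h\|_2^2)$, where
$$B_h(f)=\mathbb E\big[h\,\big(fg-\tfrac\beta2(f^2+g^2)\big)\big].$$
The symmetry group is transitive on incident pairs. So the trace of the quadratic form $B_h$ on mean-zero functions is a multiple of $\mathbb Eh$, and is zero.

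Suppose $B_h$ vanishes on mean-zero functions. As a polynomial in the seven values of $f$, it is then divisible by $\sum_xf(x)$. So for $x\ne x'$ the coefficient of $f(x)f(x')$ has the form $c_x+c_{x'}$. By direct expansion, this coefficient is a fixed nonzero multiple of
$$h(x,y)+h(x',y)-\mathbb E[h|Y=y],$$
where $y$ is the line through $x$ and $x'$. Each line has three points, so $h-\frac12\mathbb E[h|Y]$ is a function of $X$.

Thus $h-\frac12\mathbb E[h|X]-\frac12\mathbb E[h|Y]$ is a function of $X$ and, by point–line duality, also a function of $Y$. By connectivity it is constant, hence zero. Taking the inner product with $h$ forces $h=\mathbb E[h|X]=\mathbb E[h|Y]$, and so $h=0$.

Consequently, for $h\ne0$ the form $B_h$ is nonzero and traceless. By compactness, its largest eigenvalue is at least $c\|h\|_2$ for a constant $c>0$. Therefore $\rho_m(Q)\ge\beta$ for all $Q\ll P$ in a neighborhood of $P$. If $\rho_m(X;Y|U)<\beta$, almost every $P_{XY|U=u}$ lies outside this neighborhood. Pinsker's inequality then gives $C_{\beta^-}>0$. ∎
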